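\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathsf E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Spec}{\operatorname{Spec}}
\newcommand{\Ess}{\operatorname{Spec}_{\mathrm{ess}}}

\begin{document}

\title[Essential spectrum and Markov order]{The essential spectrum of finite-block covariance operators and the Markov order of processes with positive densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60G10, 60J05; Secondary 47A10, 60G60, 62M15.}
\keywords{overlapping windows, Green--Kubo covariance, essential spectrum, Markov order, conditional expectations, random fields.}

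\begin{abstract}
Alhakim showed that the Green--Kubo covariance operator $B_k$ of the $k$-block observables of a reversible Markov chain with an absolute spectral gap splits into integer eigenspaces and one marginal layer. We determine what replaces the integers without the Markov property, and we prove converses. Throughout, the Green--Kubo series is assumed absolutely convergent in operator norm. For a stationary sequence or random field with atomless conditional laws and a window of at least two sites, the essential spectrum of the covariance operator contains the spectrum of the sum of the conditional expectations on the windows through one site. The two sets are equal under a compactness condition, which covers Gaussian fields and densities bounded above and below. For sequences with positive joint densities and an atomless marginal, we deduce that the process is Markov of order at most $r\ge1$ if and only if $B_k$ has no spectrum in $(0,1)$ for all $k>r$, and also if and only if $B_k$ is the identity on the incremental space for all $k>r$. For such sequences, integrality of the essential spectrum of one $B_k$ forces $2k-1$ consecutive observations to form a Markov chain. A two-state example shows that the gap criterion fails in the presence of atoms.
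\end{abstract}

\maketitle

\section{Introduction}

Let $(X_t)_{t\in\Z}$ be a stationary process, and consider the sliding-window sums
\[
\sum_{t=1}^n f(X_t,\ldots,X_{t+k-1}).
\]
Under weak dependence, their asymptotic variance is a bounded quadratic form $\langle B_kf,f\rangle$ in the observable $f$. On a finite alphabet, the eigenvalues of $B_k$ are the weights in the limit law of the overlapping serial statistic of Good \cite{Good}. Statistics of this kind were studied for Markov chains by Goodman \cite{Goodman} and Bhat \cite{Bhat}.

For independent observations the spectrum of $B_k$ is $\{0,1,\ldots,k\}$; see Alhakim \cite{A04,A26a} and Alhakim, Kawczak, and Molchanov \cite{AKM}. The closest earlier work is Alhakim \cite{A26b}, which treats Markov chains. It shows that $B_k$ is the identity on the incremental space $\mathcal I_k$ of observables orthogonal to both $(k-1)$-subblocks, and that the shorter incremental spaces generate the eigenvalues $2,\ldots,k-1$. For reversible chains with an absolute spectral gap, it obtains a complete decomposition of $B_k$. It closes by suggesting that this decomposition should bear on the memory order of a process.

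Two questions arise. What takes the place of the integers when the process is not Markov? And which processes satisfy the conclusions of \cite{A26b}? We answer both for continuously distributed observations, assuming that the Green--Kubo series converges absolutely in norm.

The answer to the first question is the identity
\begin{equation}\label{E:intro}
\Ess(B_k)=\Spec\Bigl(\,\sum_{j=1}^{k}\E[\ \cdot\mid X_j,\ldots,X_{j+k-1}]\Bigr),\qquad k\ge2.
\end{equation}
The inclusion $\supseteq$ requires only atomless conditional laws. Equality requires a compactness condition, satisfied by Gaussian processes and by processes whose joint densities are bounded above and below. No Markov property, reversibility, or closeness to a Markov chain is assumed, and the identity extends to any finite window of at least two sites in $\Z^d$. For a Markov chain the $k$ projections in \eqref{E:intro} commute, which accounts for the integers.

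For the second question, suppose that the joint densities are positive and the marginal law has no atoms. We show that the process is Markov of order at most $r\ge1$ exactly when $B_k$ has no spectrum in $(0,1)$ for all $k>r$, and exactly when $B_k=I$ on $\mathcal I_k$ for all $k>r$. Thus, within this class, the eigenvalue-one theorem of \cite{A26b} characterizes Markov chains. For the forward implications we extend the decomposition of \cite{A26b} to nonreversible chains of any order. That step adapts the calculations of \cite{A26b}; the main contributions here are \eqref{E:intro} and the converses.

Identity \eqref{E:intro} resembles the Hunziker--van Winter--Zhislin theorem, which expresses the essential spectrum of a many-body Hamiltonian through its subsystems; see \cite[Theorem XIII.17]{RS}, and \cite{GI} for an algebraic version. We use the same two-part plan, with singular sequences for one inclusion and a computation modulo compact operators for the other. Related results concern sums of operators with compact pairwise products \cite{Fesh}. Sums of conditional expectations also occur in the theory of additive principal components \cite{DBS}. In our setting the windows overlap, so pairwise products are not compact.

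Section~2 fixes the notation and hypotheses. The results are stated in Section~3 and proved in Section~4. Section~5 treats Gaussian models, constructs chains whose essential spectrum contains intervals, and examines the hypotheses through counterexamples.

\section{Background and notation}

\subsection{Window covariance operators}

Let $X=(X_t)_{t\in\Z^d}$ be a stationary field with values in a standard Borel space $E$, realized on its canonical space, and let $\nu$ be the law of $X_0$. For $A\subset\Z^d$, write $X_A=(X_t)_{t\in A}$. Let $L^2_A$ be the space of square-integrable functions of $X_A$, and let $\E_A$ be the orthogonal projection onto it. In particular, $\E=\E_\emptyset$ is the expectation. The unitary shifts $U^tf(X_A)=f(X_{A+t})$ satisfy $U^t\E_A=\E_{A+t}U^t$.

A \emph{window} is a finite nonempty set $\Lambda\subset\Z^d$. On $L^2_\Lambda$ define
\[
C_t=\E_\Lambda U^t,\qquad B_\Lambda=\sum_{t\in\Z^d}(C_t-\E).
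\]
Then $C_t^*=C_{-t}$, and $\|C_t-\E\|$ is the maximal correlation between $X_\Lambda$ and $X_{\Lambda+t}$. We use four hypotheses.
\begin{itemize}
\item[(S)] \emph{Summability.} For every window, $\sum_t\|C_t-\E\|<\infty$.
\item[(D)] \emph{Diffuseness.} For every finite $A$, possibly empty, and every $s\notin A$, the conditional law of $X_s$ given $X_A$ is almost surely atomless.
\item[(P)] \emph{Positivity.} The law $\nu$ is not a point mass, and for every finite $A$ the law of $X_A$ has a strictly positive density $p_A$ with respect to $\nu^{A}$.
\item[(C)] \emph{Compactness.} The product $\E_{A_0}\cdots\E_{A_n}$ is compact whenever $A_0,\ldots,A_n$ are finite sets with $A_0\cap\cdots\cap A_n=\emptyset$.
\end{itemize}
Under (P), condition (D) says simply that $\nu$ is atomless. Under (S), the operator $B_\Lambda$ is bounded and nonnegative, and
\[
\langle B_\Lambda f,g\rangle=\sum_t\Cov(U^tf,g).
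\]
We keep the constants in $L^2_\Lambda$. They lie in $\ker B_\Lambda$ and do not affect the essential spectrum.

\begin{proposition}[Two basic classes]\label{P:classes}
\leavevmode
\begin{enumerate}
\item[(i)] Condition {\rm(C)} holds if each density $p_A$ exists and is bounded above and away from zero, with bounds that may depend on $A$.
\item[(ii)] A nonconstant real stationary Gaussian field with absolutely summable covariances satisfies {\rm(S)}, {\rm(D)}, {\rm(P)}, and {\rm(C)}.
\end{enumerate}
\end{proposition}

\subsection{The Markov framework: a brief recap}

When $d=1$, intervals of indices are intervals of integers, and $B_k=B_{[1,k]}$. Following \cite{A26b}, for $2\le m\le k$ put
\begin{gather*}
\mathcal I_m=\{h\in L^2_{[1,m]}:\E_{[1,m-1]}h=\E_{[2,m]}h=0\},\\
\widehat h_{m,k}=\sum_{i=0}^{k-m}U^ih,\qquad
\mathcal S_{m,k}=\{\widehat h_{m,k}:h\in\mathcal I_m\}.
\end{gather*}
The downward decomposition of \cite{A26b} concerns a reversible chain whose transition operator $K$ has $I-K^2$ invertible on centered functions. It splits $(\ker B_k)^\perp$ into the spaces $\mathcal S_{m,k}$, on which $B_k=k-m+1$, and a marginal layer with spectral values
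\[
\theta_k(\lambda)=\frac{k-(k-2)\lambda}{1-\lambda},\qquad\lambda\in\Spec(K).
\]
Such a chain satisfies (S). Indeed, $\|K\|<1$ on centered functions, and $\|C_t-\E\|\le\|K\|^{|t|-k+1}$ for $|t|\ge k$.

We say that $X$ is \emph{Markov of order $r$} if the conditional law of $X_{r+1}$ given $X_{(-\infty,r]}$ depends only on $X_{[1,r]}$. We do not require $r$ to be minimal. The maximal partial correlation at lag $k$ is
\[
\alpha_k=\|\E_{[1,k]}\E_{[2,k+1]}-\E_{[2,k]}\|.
\]
It vanishes exactly when $X_1$ and $X_{k+1}$ are conditionally independent given $X_{[2,k]}$.

\section{Main results}

Our first result holds in every dimension. Given a window $\Lambda$, consider its $|\Lambda|$ translates through the origin, and define on $L^2$
\[
G_\Lambda=\sum_{t:\ 0\in\Lambda+t}\E_{\Lambda+t}.
\]

\begin{theorem}[The essential spectrum]\label{T:ess}
Assume {\rm(S)} and {\rm(D)}, and let $|\Lambda|\ge2$. Then $\Spec(G_\Lambda)\subseteq\Ess(B_\Lambda)$. If {\rm(C)} also holds, then
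\[
\Ess(B_\Lambda)=\Spec(G_\Lambda).
\]
\end{theorem}

Although $B_\Lambda$ involves correlations at all lags, under these three hypotheses its essential spectrum is determined by the law of $X_{\Lambda-\Lambda}$, and its spectrum above $|\Lambda|$ is discrete.

For the rest of this section $d=1$. Let
\[
\Sigma_k=\{0\}\cup\Spec\bigl((C_1^*C_1)^{1/2}\bigr),\qquad \Lambda=[1,k],
\]
be the set of nonlinear canonical correlations between two adjacent $k$-blocks.

\begin{corollary}[Splitting of the eigenvalue one]\label{C:split}
Assume {\rm(S)} and {\rm(D)}, and let $k\ge2$. Then
\[
\{1\pm s:s\in\Sigma_k\}\subseteq\Ess(B_k),
\]
with equality if $k=2$ and {\rm(C)} holds. If {\rm(S)}, {\rm(D)}, and {\rm(P)} hold, then
\begin{equation}\label{E:gap}
\alpha_k\le1-\inf\bigl(\Ess(B_k)\setminus\{0\}\bigr).
\end{equation}
\end{corollary}

Inequality \eqref{E:gap} uses only the bottom of the essential spectrum and controls one lag. The whole essential spectrum detects conditional dependence at every lag from $2$ to $2k-2$.

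\begin{theorem}[Rigidity of the integer spectrum]\label{T:rigid}
Assume {\rm(S)} and {\rm(P)}, let $\nu$ be atomless, and fix $k\ge2$. If $\Ess(B_k)\subset\Z$, then $(X_1,\ldots,X_{2k-1})$ is a first-order Markov chain. Conversely, if this vector is a first-order Markov chain and {\rm(C)} holds, then $\Ess(B_k)=\{0,1,\ldots,k\}$.
\end{theorem}

To treat higher orders we need the downward decomposition without reversibility. The state space here is arbitrary.

\begin{theorem}[Downward decomposition at any order]\label{T:down}
Let $X$ satisfy {\rm(S)} and be Markov of order $r\ge1$. For $k>r$, let $\mathcal M^+_{r,k}$ be the closure of $B_kL^2_{[1,r]}$. Then
\[
L^2_{[1,k]}=\mathcal M^+_{r,k}\oplus\mathcal S_{r+1,k}\oplus\cdots\oplus\mathcal S_{k,k}\oplus\ker B_k
\]
is an orthogonal decomposition into invariant subspaces of $B_k$. On $\mathcal S_{m,k}$ one has $B_k=k-m+1$. On $\mathcal M^+_{r,k}$, the operator $B_k$ is unitarily equivalent to the restriction of $(k-r)I+B_r$ to $(\ker B_r)^\perp$.
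\end{theorem}

In the reversible setting of \cite{A26b} one has $r=1$ and $B_1=(I+K)(I-K)^{-1}$ on centered functions, so $(k-1)I+B_1=\theta_k(K)$.

\begin{theorem}[Spectral characterization of the Markov order]\label{T:order}
Assume {\rm(S)} and {\rm(P)}, and let $r\ge1$. The following are equivalent.
\begin{enumerate}
\item[(a)] $X$ is Markov of order $r$.
\item[(b)] $B_k=k-r$ on $\mathcal S_{r+1,k}$ for every $k>r$.
\end{enumerate}
If $\nu$ is atomless, they are also equivalent to each of the following.
\begin{enumerate}
\item[(c)] $B_k=I$ on $\mathcal I_k$ for every $k>r$.
\item[(d)] $\Spec(B_k)\cap(0,1)=\emptyset$ for every $k>r$.
\item[(e)] $\Ess(B_k)\cap(0,1)=\emptyset$ for every $k>r$.
\end{enumerate}
\end{theorem}

\begin{remark}[State spaces with atoms]
On two states, (d) does not imply (a); see Section~\ref{S:counter}. The criterion can be restored by randomization. Let $X$ satisfy (S) and (P), and let $(\xi_t)$ be i.i.d.\ uniform variables independent of $X$. Adjoining $\xi$ leaves the maximal correlation between disjoint windows unchanged. Hence $(X_t,\xi_t)$ satisfies (S) and (P), has an atomless marginal, and has the same Markov order as $X$. Criteria (c)--(e) apply to it.
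\end{remark}

\section{Proofs of the main results}

We use three standard facts.

\smallskip
(F1) \emph{Under {\rm(P)}, $L^2_A\cap L^2_{A'}=L^2_{A\cap A'}$ for finite $A,A'$.} An almost sure identity $f(X_A)=g(X_{A'})$ holds almost everywhere for the product measure, and Fubini's theorem applies. Consequently, if $\E_A$ and $\E_{A'}$ commute, their product is $\E_{A\cap A'}$. This means that $X_A$ and $X_{A'}$ are conditionally independent given $X_{A\cap A'}$.

\smallskip
(F2) \emph{Two orthogonal projections commute if their sum has integer spectrum.} Both vanish on the kernel of the sum, and both are the identity on its eigenspace for $2$. The remaining subspace is invariant under both, and on it they add up to $I$. See \cite{Halmos} for the general theory.

\smallskip
(F3) \emph{If $d=1$ and $\alpha_n=0$ for $r<n\le N$, then for each such $n$ the conditional law of $X_{n+1}$ given $X_{[1,n]}$ depends only on the last $r$ variables.} Remove the conditioning variables one at a time from the left, using stationarity.

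\subsection{Proof of Proposition \ref{P:classes}}

Let $R=\E_{A_0}\cdots\E_{A_n}$ with $\bigcap A_i=\emptyset$, and put $A=\bigcup A_i$. Since $R=R\E_A$, it suffices to work on $L^2_A$.

(i) Let $\E^\nu_J$ denote conditional expectation under $\nu^A$. For $J\subset A$ and $f\ge0$,
\[
\E_Jf=\frac{\E^\nu_J(p_Af)}{\E^\nu_Jp_A}\le c\,\E^\nu_Jf,\qquad c=\frac{\sup p_A}{\inf p_A}.
\]
Since $\E^\nu_J\E^\nu_{J'}=\E^\nu_{J\cap J'}$, we get $|Rf|\le c^{n+1}\int|f|\,d\nu^A$ for all $f\in L^2_A$. So $R$ is bounded from $L^2_A$ to $L^\infty$. On a probability space such an operator is Hilbert--Schmidt.

(ii) We may assume that $X$ is centered. Its spectral density is continuous and positive on an open set, so all finite covariance matrices are nonsingular. This gives (P) and (D).

Let $\pi_J$ be the projection onto the linear span of $X_J$. On the $j$th Wiener chaos, $\E_J$ acts as the symmetric tensor power $\pi_J^{\otimes j}$; see \cite[Chapter~4]{Janson}. The product $\pi=\pi_{A_0}\cdots\pi_{A_n}$ has finite rank. A vector whose norm it preserves lies in the range of every $\pi_{A_i}$, and is therefore zero by linear independence. Thus $\|\pi\|<1$. The operator $R$ is the direct sum of the finite-rank operators $\pi^{\otimes j}$, whose norms tend to zero, so it is compact.

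The same description gives $\|C_t-\E\|=\|\pi_\Lambda\pi_{\Lambda+t}\|$. This is at most a constant depending on $\Lambda$ times $\sum_{s,s'\in\Lambda}|\Cov(X_s,X_{s'+t})|$, which proves (S). \qed

\subsection{Proof of Theorem \ref{T:ess}}

For a nonempty set $S\subseteq\Lambda$, let
\[
D(S)=\{t:S\subseteq\Lambda+t\}.
\]
This set is finite and contains $0$. Define
\[
Q_S=\sum_{t\in D(S)}\E_{\Lambda+t}\ \text{ on }L^2,\qquad
T_S=(C_{t-u})_{u,t\in D(S)}\ \text{ on }(L^2_\Lambda)^{D(S)},
\]
where $u$ is the row index. If $V\mathbf f=\sum_{t\in D(S)}U^tf_t$, then $T_S=V^*V$ and $Q_S=VV^*$. Hence
\begin{equation}\label{E:TQ}
\Spec(T_S)\setminus\{0\}=\Spec(Q_S)\setminus\{0\}.
\end{equation}
Note also that $Q_{\{s\}}=U^sG_\Lambda U^{-s}$.

We shall multiply observables by a rapidly oscillating function of $X_S$. Conditioning on a set that contains $S$ leaves this factor in place, while conditioning on any other finite set averages it out.

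\begin{lemma}\label{L:signs}
Assume {\rm(D)}. There are measurable functions $\chi_n:E^S\to\{-1,1\}$ such that the variables $\chi_{n,t}=\chi_n(X_{S+t})$ satisfy, as $n\to\infty$,
\begin{enumerate}
\item[(i)] $\|\E_A(\chi_{n,t}F)\|\to0$ if $F\in L^2$, $A$ is finite, and $S+t\not\subseteq A$;
\item[(ii)] $\E(\chi_{n,t}F)\to0$ and $\E(\chi_{n,t}\chi_{n,u}F)\to0$ if $F\in L^1$ and $t\ne u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose successively finer finite partitions of $E^S$ that separate points, and write $y\sim_ny'$ if $y,y'$ lie in the same cell of the $n$th partition. Define $\chi_n$ by giving these cells independent fair signs, and let $\mathbb E$ denote the average over the signs.

Let $F$ be bounded. Let $X'$ be a copy of $X$ that agrees with $X$ on $A$ and is conditionally independent of $X$ given $X_A$. Then
\[
\mathbb E\,\|\E_A(\chi_{n,t}F)\|^2
=\E\bigl[F(X)F(X')\,\mathbf 1\{X_{S+t}\sim_nX'_{S+t}\}\bigr].
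\]
The events on the right decrease to $\{X_{S+t}=X'_{S+t}\}$. This is a null event by (D), applied to a site of $S+t$ outside $A$. So the right side tends to zero.

Next let $X'$ be an independent copy of $X$. A product of four signs has mean zero if the first cell differs from the other three. Therefore $\mathbb E\,|\E(\chi_{n,t}\chi_{n,u}F)|^2$ is at most $\|F\|_\infty^2$ times the probability that $X_{S+t}$ shares a cell with one of $X_{S+u}$, $X'_{S+t}$, $X'_{S+u}$. By (D), $X_{S+t}$ is almost surely different from all three, so this probability tends to zero.

Let $F$ range over a countable set of bounded functions dense in $L^2$, and hence in $L^1$. There are countably many choices of $(F,A,t,u)$. Along a diagonal subsequence, all the corresponding limits hold for almost every choice of signs. Fix one such choice. Since $|\chi_n|=1$, the limits extend to all $F$ by density. The first limit in (ii) comes from the case $A=\emptyset$.
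\end{proof}

\begin{lemma}\label{L:inter}
Assume {\rm(S)} and {\rm(D)}. For $\mathbf f\in(L^2_\Lambda)^{D(S)}$ put
\[
\Phi_n\mathbf f=\sum_{t\in D(S)}\chi_{n,-t}\,f_t\in L^2_\Lambda.
\]
Then $\|\Phi_n\mathbf f\|\to\|\mathbf f\|$, $\Phi_n\mathbf f\to0$ weakly, and
\[
\|B_\Lambda\Phi_n\mathbf f-\Phi_nT_S\mathbf f\|\to0.
\]
\end{lemma}

\begin{proof}
We have $S-t\subseteq\Lambda$ exactly when $t\in D(S)$, so $\Phi_n\mathbf f\in L^2_\Lambda$. The first two limits follow from Lemma~\ref{L:signs}(ii). For $t\in D(S)$ and $u\in\Z^d$,
\[
C_{t-u}(\chi_{n,-t}f_t)=\E_\Lambda\bigl(\chi_{n,-u}\,U^{t-u}f_t\bigr).
\]
If $u\in D(S)$, this equals $\chi_{n,-u}C_{t-u}f_t$. Otherwise it tends to zero by Lemma~\ref{L:signs}(i). Also $\E(\chi_{n,-t}f_t)\to0$. The norm of $(C_{t-u}-\E)(\chi_{n,-t}f_t)$ is at most $\|C_{t-u}-\E\|\,\|f_t\|$, which is summable in $u$. Dominated convergence gives
\[
\Bigl\|B_\Lambda(\chi_{n,-t}f_t)-\sum_{u\in D(S)}\chi_{n,-u}C_{t-u}f_t\Bigr\|\to0.
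\]
Now sum over $t\in D(S)$.
\end{proof}

\noindent\emph{Step 1: reduction to one site.} We claim that
\begin{equation}\label{E:union}
\bigcup_{\emptyset\ne S\subseteq\Lambda}\Spec(T_S)=\bigcup_{\emptyset\ne S\subseteq\Lambda}\Spec(Q_S)=\Spec(G_\Lambda).
\end{equation}
Let $s\in S$, so that $D(S)\subseteq D(\{s\})$. For $F\in L^2$, Lemma~\ref{L:signs}(i) gives
\[
\|Q_{\{s\}}(\chi_{n,0}F)-\chi_{n,0}Q_SF\|\to0.
\]
Multiplication by $\chi_{n,0}$ is an isometry. Hence $Q_S-\lambda$ is bounded below whenever $Q_{\{s\}}-\lambda$ is. Both operators are self-adjoint, so $\Spec(Q_S)\subseteq\Spec(Q_{\{s\}})=\Spec(G_\Lambda)$. This proves the second equality.

By \eqref{E:TQ}, the first equality holds away from $0$. The point $0$ belongs to both unions. Indeed, $Q_\Lambda=\E_\Lambda\ne I$ by (D). Moreover $|D(\{s\})|=|\Lambda|\ge2$, and $T_{\{s\}}$ annihilates the vector of constants $(1,-1,0,\ldots,0)$.

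\medskip
\noindent\emph{Step 2: the lower inclusion.} Let $\lambda\notin\Ess(B_\Lambda)$ be real. For some $c>0$, the spectral projection of $B_\Lambda$ on $(\lambda-c,\lambda+c)$ has finite rank, so it sends weakly null sequences to norm null sequences. By Lemma~\ref{L:inter},
\[
\|(T_S-\lambda)\mathbf f\|=\lim_n\|(B_\Lambda-\lambda)\Phi_n\mathbf f\|\ge c\,\|\mathbf f\|.
\]
Thus $\lambda\notin\Spec(T_S)$ for every $S$, and $\lambda\notin\Spec(G_\Lambda)$ by \eqref{E:union}.

\medskip
\noindent\emph{Step 3: the upper inclusion.} Assume (C), and write $\equiv$ for equality modulo compact operators on $L^2_\Lambda$. For a path $\mathbf t=(t_0,\ldots,t_n)$ in $\Z^d$ with $t_0=0$, put
\[
C(\mathbf t)=C_{t_1-t_0}\cdots C_{t_n-t_{n-1}},\qquad
J(\mathbf t)=\bigcap_{i=0}^n(\Lambda+t_i)\subseteq\Lambda.
\]
Moving the shifts to the right gives
\[
C(\mathbf t)=\E_{\Lambda+t_0}\E_{\Lambda+t_1}\cdots\E_{\Lambda+t_n}U^{t_n}.
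\]
Hence $C(\mathbf t)\equiv0$ if $J(\mathbf t)=\emptyset$. In particular $C_t\equiv0$ for $t\notin\Lambda-\Lambda$. Since $\E$ has rank one and the series for $B_\Lambda$ converges in norm,
\[
B_\Lambda\equiv\sum_{t\in\Lambda-\Lambda}C_t.
\]
Expand the $n$th power of this finite sum. A path with $J(\mathbf t)\ne\emptyset$ has all its steps in $\Lambda-\Lambda$, so
\[
B_\Lambda^n\equiv\sum_{\mathbf t:\ J(\mathbf t)\ne\emptyset}C(\mathbf t).
\]
Now insert the identity
\[
\mathbf 1\{J\ne\emptyset\}=\sum_{\emptyset\ne S\subseteq J}(-1)^{|S|-1}.
\]
The condition $S\subseteq J(\mathbf t)$ says that the path stays in $D(S)$. The sum of $C(\mathbf t)$ over such paths ending at $t$ is the matrix entry $(T_S^n)_{0,t}$. We obtain
\begin{equation}\label{E:calculus}
\varphi(B_\Lambda)\equiv\sum_{\emptyset\ne S\subseteq\Lambda}(-1)^{|S|-1}\sum_{t\in D(S)}\varphi(T_S)_{0,t}
\end{equation}
for $\varphi(x)=x^n$, $n\ge0$. By linearity and uniform approximation on a compact interval containing all the spectra, \eqref{E:calculus} holds for every continuous $\varphi$.

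Let $\lambda\notin\Spec(G_\Lambda)$ be real. Choose a continuous $\varphi$ that equals $1$ near $\lambda$ and vanishes on $\Spec(G_\Lambda)$. By \eqref{E:union}, every $\varphi(T_S)$ is zero. So $\varphi(B_\Lambda)$ is compact, and $\lambda\notin\Ess(B_\Lambda)$. \qed

\subsection{Proof of Corollary \ref{C:split}}

For $\Lambda=[1,k]$ and $S=[2,k]$ we have $D(S)=\{0,1\}$ and
\begin{equation}\label{E:T2}
T_S-I=\begin{pmatrix}0&C_1\\ C_{-1}&0\end{pmatrix}.
\end{equation}
Conjugation by $I\oplus(-I)$ changes the sign of this operator, and its square is $C_1C_1^*\oplus C_1^*C_1$. Its nonzero spectrum is therefore $\pm(\Sigma_k\setminus\{0\})$. Also $T_\Lambda=I$. The inclusion now follows from \eqref{E:union} and Theorem~\ref{T:ess}. When $k=2$, the only other matrix in \eqref{E:union} is $T_{\{1\}}$, which equals $T_{\{2\}}$ after reindexing. This gives equality under (C).

Assume (P). For $f\in L^2_{[1,k]}$, we have $\|C_1f\|=\|f\|$ exactly when $Uf\in L^2_{[1,k]}$. By (F1), this means $f\in L^2_{[1,k-1]}$. Hence
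\[
(C_1^*C_1)^{1/2}=I\oplus Y
\]
relative to $L^2_{[1,k-1]}$ and its orthogonal complement, where $Y\ge0$ and $1$ is not an eigenvalue of $Y$. Furthermore,
\[
\|Y\|=\|\E_{[1,k]}U(\E_{[1,k]}-\E_{[1,k-1]})\|=\alpha_k.
\]
If $\alpha_k<1$, then $1-\alpha_k$ is a nonzero point of $\Ess(B_k)$. If $\alpha_k=1$, then $1$ is a non-isolated point of $\Spec(Y)$, so nonzero points of $\Ess(B_k)$ accumulate at $0$. In both cases \eqref{E:gap} holds. \qed

\subsection{Proof of Theorem \ref{T:rigid}}

Put $P_j=\E_{[j+1,j+k]}$. For $0\le j\le k-1$ we have $D([j+1,k])=[0,j]$, so
\[
Q_{[j+1,k]}=P_0+\cdots+P_j.
\]
Suppose that $\Ess(B_k)\subset\Z$. By Theorem~\ref{T:ess} and \eqref{E:union}, each of these sums has integer spectrum.

We show by induction on $j\le k-1$ that $P_i$ and $P_{i'}$ commute whenever $|i-i'|\le j$. Let $j\ge1$ and assume this for $j-1$. Then $M=P_1+\cdots+P_{j-1}$ has integer spectrum and commutes with $Q_{[j+1,k]}$; for $j=1$ we set $M=0$. The difference $P_0+P_j=Q_{[j+1,k]}-M$ therefore has integer spectrum. By (F2), $P_0$ and $P_j$ commute, and stationarity completes the induction.

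By (F1), for $1\le j\le k-1$ the vectors $X_{[1,j]}$ and $X_{[k+1,k+j]}$ are conditionally independent given $X_{[j+1,k]}$. Moving all variables other than $X_1$ and $X_{k+j}$ into the conditioning gives $\alpha_{k+j-1}=0$. Thus $\alpha_n=0$ for $k\le n\le2k-2$. The case $j=k-1$ also shows that the conditional law of $X_{k+1}$ given $X_{[1,k]}$ depends only on $X_k$. Thus $\alpha_n=0$ for $2\le n\le k$. By (F3), $(X_1,\ldots,X_{2k-1})$ is a Markov chain.

Conversely, suppose that this vector is a Markov chain. Any two of the blocks $X_{[j+1,j+k]}$, $0\le j\le k-1$, are conditionally independent given their nonempty overlap. So $P_0,\ldots,P_{k-1}$ commute, and $\Spec(Q_{\{k\}})\subseteq\{0,\ldots,k\}$. Every one of these values occurs, by \eqref{E:union}: the constants are eigenfunctions of $Q_{[j+1,k]}$ with eigenvalue $j+1$, and $0\in\Spec(P_0)$. Under (C), Theorem~\ref{T:ess} finishes the proof. \qed

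\subsection{Proof of Theorem \ref{T:down}}

Reindexing the series for $B_k$ shows, for any process satisfying (S), that
\begin{equation}\label{E:shift}
B_kU^if=B_kf\qquad(f\in L^2_{[1,m]},\ 0\le i\le k-m).
\end{equation}
We use the Markov property in the following form: $X_{(-\infty,b]}$ and $X_{[a,\infty)}$ are conditionally independent given $X_{[a,b]}$ if $b-a+1\ge r$.

Let $m>r$ and $h\in\mathcal I_m$. Then $\E_{(-\infty,m-1]}h=\E_{[2,\infty)}h=0$, and consequently
\begin{equation}\label{E:innov}
\E_JU^ih=0\quad\text{for every interval }J\not\supseteq[i+1,i+m].
\end{equation}
Let $\mathcal M$ be the closed span of the spaces $U^iL^2_{[1,r]}$, $0\le i\le k-r$. By \eqref{E:innov}, the spaces $U^i\mathcal I_m$ with $m>r$ are orthogonal to each other and to $\mathcal M$. Iterating
\[
L^2_{[1,m]}=\mathcal I_m\oplus\overline{L^2_{[1,m-1]}+L^2_{[2,m]}}
\]
therefore gives
\[
L^2_{[1,k]}=\mathcal M\oplus\bigoplus_{m=r+1}^k\ \bigoplus_{i=0}^{k-m}U^i\mathcal I_m.
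\]
Again by \eqref{E:innov}, $B_kU^ih=\widehat h_{m,k}$. So $B_k$ acts on the $m$th inner sum as the all-ones matrix of size $k-m+1$. It equals $k-m+1$ on $\mathcal S_{m,k}$ and vanishes on the orthogonal complement of $\mathcal S_{m,k}$ in that sum. By self-adjointness $\mathcal M$ is invariant too, and \eqref{E:shift} gives $\mathcal M=\mathcal M^+_{r,k}\oplus(\mathcal M\cap\ker B_k)$.

It remains to identify $B_k$ on $\mathcal M^+_{r,k}$. Let $L$ be the restriction of $B_k$ to the centered functions in $L^2_{[1,r]}$. On these functions put $R=\sum_{t\ge1}\E_{[1,r]}U^t$, so that $B_r=I+R+R^*$. By the Markov property, $\E_{[1,k]}U^tf$ equals $\E_{[1,r]}U^tf$ for $t<0$, and equals $\E_{[k-r+1,k]}U^tf$ for $t>k-r$. Hence
\begin{equation}\label{E:L}
Lf=R^*f+\sum_{i=0}^{k-r}U^if+U^{k-r}Rf.
\end{equation}
Set $\Theta=(k-r)I+B_r$. Applying $B_k$ to \eqref{E:L} and using \eqref{E:shift} gives $B_kL=L\Theta$.

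For $g\in L^2_{[1,r]}$ and $0\le i\le k-r$ we also have
\[
\langle Lf,U^ig\rangle=\sum_t\Cov(U^tf,U^ig)=\langle B_rf,g\rangle.
\]
With \eqref{E:L}, this yields $L^*L=\Theta B_r$. Since $\Theta\ge I$, the operator $|L|$ has the same kernel as $B_r$, and it commutes with $\Theta$. In the polar decomposition $L=W|L|$, the operator $W$ is thus unitary from $(\ker B_r)^\perp$ onto $\mathcal M^+_{r,k}$. Finally, $B_kW|L|=W\Theta|L|$, and $|L|$ has dense range in $(\ker B_r)^\perp$. So $B_kW=W\Theta$ on that space. \qed

\subsection{Proof of Theorem \ref{T:order}}

Let $\Pi_k$ be the orthogonal projection onto $\mathcal I_k$.

\begin{lemma}\label{L:rect}
Assume {\rm(P)}, and let $k\ge2$ and $g\in L^2_{[1,k]}$. Let $\eta_n$ be functions of $X_{[1,k-1]}$ with values in $\{-1,1\}$. If
\[
\|\Pi_k(\eta_n\mathbf 1_H(X_1)g)\|\to0
\]
for every Borel set $H\subset E$, then $g\in L^2_{[1,k-1]}$.
\end{lemma}

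\begin{proof}
Fix $H$ with $0<\nu(H)<1$. There are $w_n\in L^2_{[1,k-1]}+L^2_{[2,k]}$ such that $\eta_n\mathbf 1_H(X_1)g-w_n\to0$ in $L^2$. Along a subsequence the convergence holds almost surely, and hence $\nu^k$-almost everywhere by (P).

Write the points of $E^k$ as $(x,z,y)$ with $z\in E^{k-2}$, and put
\[
\delta g(x)=g(x,z,y)-g(x,z,y').
\]
The corresponding difference $\delta w_n(x)$ does not depend on $x$. So, for $\nu^{k+2}$-almost every $(x,x',z,y,y')$,
\[
\eta_n(x,z)\mathbf 1_H(x)\,\delta g(x)-\eta_n(x',z)\mathbf 1_H(x')\,\delta g(x')\to0.
\]
Taking $x\in H$ and $x'\notin H$ shows that $\delta g=0$ almost everywhere on $\{x\in H\}$. The same argument applies to $E\setminus H$. Thus $g$ agrees almost everywhere with a function of $(x,z)$.
\end{proof}

Theorem~\ref{T:down} and $B_r\ge0$ show that (a) implies (b), (c), and (d). Clearly (d) implies (e). If $\nu$ is atomless and (e) holds, then \eqref{E:gap} gives $\alpha_k=0$ for all $k>r$. Now (a) follows from (F3) and martingale convergence. Two implications remain.

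\medskip
\noindent\emph{{\rm(b)} implies {\rm(a)}.} Let $h\in\mathcal I_{r+1}$ and $k>r$. By \eqref{E:shift}, $B_k\widehat h_{r+1,k}=(k-r)B_kh$. So (b) says that $B_kh=\widehat h_{r+1,k}$. The tower property gives $\E_{[1,k]}B_{k+1}h=B_kh$, and therefore
\[
\E_{[1,k]}U^{k-r}h=\E_{[1,k]}\bigl(\widehat h_{r+1,k+1}-\widehat h_{r+1,k}\bigr)=0.
\]
Thus $\mathcal I_{r+1}\perp L^2_{[r-k+1,r]}$.

Take $F\in L^2_{[r-k+1,r]}$ and put $g=\E_{[1,r+1]}F$. For every $H$, the function
\[
\mathbf 1_H(X_1)g=\E_{[1,r+1]}(\mathbf 1_H(X_1)F)
\]
is orthogonal to $\mathcal I_{r+1}$. Lemma~\ref{L:rect}, with block length $r+1$ and $\eta_n=1$, gives $\E_{[1,r+1]}F=\E_{[1,r]}F$. So $X_{[r-k+1,r]}$ and $X_{r+1}$ are conditionally independent given $X_{[1,r]}$. Letting $k\to\infty$ proves (a).

\medskip
\noindent\emph{{\rm(c)} implies {\rm(a)} when $\nu$ is atomless.} Fix $k>r$. By (c) and self-adjointness, $\Pi_k(B_k-I)=0$. Let $f\in L^2_{[1,k]}$, and apply Lemma~\ref{L:inter} with $S=[2,k]$ and $\mathbf f=(\mathbf 1_H(X_2)f,\,0)$. By \eqref{E:T2},
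\[
(T_S-I)\mathbf f=\bigl(0,\ \mathbf 1_H(X_1)\,C_{-1}f\bigr).
\]
Since $\Pi_k(B_k-I)\Phi_n\mathbf f=0$, we obtain
\[
\|\Pi_k(\chi_{n,-1}\mathbf 1_H(X_1)\,C_{-1}f)\|\to0.
\]
Here $\chi_{n,-1}$ is a function of $X_{[1,k-1]}$, so Lemma~\ref{L:rect} gives $C_{-1}f\in L^2_{[1,k-1]}$. As $f$ is arbitrary, $\E_{[1,k]}\E_{[0,k-1]}=\E_{[1,k-1]}$. Taking adjoints and shifting gives $\alpha_k=0$. This holds for all $k>r$, and (a) follows as before. \qed

\section{Applications}

\subsection{Gaussian sequences and fields}

Let $X$ be a nonconstant real stationary Gaussian sequence with absolutely summable covariances, and let $\phi_k$ be its partial autocorrelation at lag $k$. The linear canonical correlations of two adjacent $k$-blocks are $1$, repeated $k-1$ times, and $|\phi_k|$. Taking tensor powers gives
\[
\Sigma_k=\{0,1\}\cup\{|\phi_k|^j:j\ge1\},\qquad k\ge2.
\]
So all the numbers $1\pm|\phi_k|^j$ belong to $\Ess(B_k)$, and
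\[
\Ess(B_2)=\{0,1,2\}\cup\{1\pm|\phi_2|^j:j\ge1\}.
\]
For an AR(1) chain with parameter $\rho$, Theorem~\ref{T:rigid} gives $\Ess(B_k)=\{0,\ldots,k\}$. This agrees with \cite{A26b}, where the marginal eigenvalues $\theta_k(\rho^j)$ tend to $k$.

In dimension $d\ge2$, the spatial Markov property does not give integer essential spectrum. Consider the massive Gaussian free field, a nearest-neighbor Markov field with covariance $(I-\beta N)^{-1}$. Here $N$ is the adjacency matrix of $\Z^d$ and $0<2d\beta<1$. Let $\Lambda$ be a box with at least two sites in the direction $e_1$, and put
\[
S=\Lambda\cap(\Lambda+e_1),\qquad A=\Lambda\cup(\Lambda+e_1).
\]
Choose corners $x\in\Lambda\setminus S$ and $y\in A\setminus\Lambda$ of $A$. By the Schur complement formula, the $(x,y)$ entry of the inverse covariance matrix of $X_A$ is $-\sum_\omega\beta^{|\omega|}$. The sum runs over the walks from $x$ to $y$ whose interior vertices lie outside $A$. Such walks exist because $d\ge2$, so the entry is nonzero.

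It follows that $X_\Lambda$ and $X_{\Lambda+e_1}$ are not conditionally independent given $X_S$. By (F1) and (F2), $Q_S=\E_\Lambda+\E_{\Lambda+e_1}$ has a noninteger spectral value. As in \eqref{E:T2}, the spectrum of $T_S$ lies in $[0,2]$ and is symmetric about $1$. Hence $B_\Lambda$ has essential spectrum in $(0,1)$ for every such box.

\subsection{Second-order chains with prescribed essential spectrum}

Let $E$ be the product of the unit interval and $\{-1,1\}$, with uniform law $\nu$, and write $x=(y,z)$. Let $a$ be a measurable function on the unit interval with $\sup|a|<1$. Consider the second-order chain with transition density
\[
p(x_3\mid x_1,x_2)=1+a(y_2)z_1z_3.
\]
The law $\nu\otimes\nu$ is invariant for consecutive pairs, and all finite-dimensional densities are bounded above and away from zero. The two-step density of the pair chain is at least $c=(1-\sup|a|)^2$, so its two-step operator has norm at most $1-c$ on centered functions. All four hypotheses therefore hold.

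For $k=2$,
\[
C_1f(x_1,x_2)=\int f(x_2,x_3)\,\nu(dx_3)+a(y_2)z_1\int f(x_2,x_3)z_3\,\nu(dx_3).
\]
Thus $(C_1^*C_1)^{1/2}$ is the identity on the functions $u(x_1)$, is multiplication by $|a(y_1)|$ on the functions $u(x_1)z_2$, and vanishes on the orthogonal complement of these. If $\mathcal K$ is the essential range of $|a|$, Corollary~\ref{C:split} gives
\[
\Ess(B_2)=\{0,1,2\}\cup(1-\mathcal K)\cup(1+\mathcal K).
\]
Every nonempty compact subset of $[0,1)$ occurs as $\mathcal K$. For instance, $a(y)=y/2$ gives $\Ess(B_2)=\{0,2\}\cup[\frac12,\frac32]$.

\subsection{The role of the hypotheses}\label{S:counter}

\emph{Atoms.} Let $(X_{2t})$ and $(X_{2t+1})$ be independent stationary symmetric chains on $\{-1,1\}$, each with nontrivial eigenvalue $\rho=1/3$. Then $X$ satisfies (S) and (P), and it is Markov of order $2$ but not of order $1$. We have $\sum_t\rho^{|t|}=2$ and $\E_{[1,2]}(X_{t+1}X_{t+2})=\rho^{|t|}X_1X_2$. Therefore
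\[
B_2X_1=B_2X_2=2(X_1+X_2),\qquad B_2(X_1X_2)=2X_1X_2.
\]
So $\Spec(B_2)=\{0,2,4\}$. By Theorem~\ref{T:down}, every $B_k$ with $k\ge2$ has integer spectrum. Condition (d) of Theorem~\ref{T:order} holds with $r=1$, while (a) fails.

\emph{Positivity.} Let $X_t=(\xi_t,\xi_{t+2})$, where the $\xi_t$ are i.i.d.\ uniform. This process satisfies (S), has an atomless marginal, and is not Markov of order $1$. For $k\ge2$, its operator $B_k$ is the $(k+2)$-block covariance operator of $\xi$, which has integer spectrum. So (P) cannot be omitted from Theorem~\ref{T:rigid} or Theorem~\ref{T:order}.

\emph{Compactness.} Let $X$ consist of infinitely many independent Gaussian AR(1) chains with the same parameter $\rho\in(0,1)$. Then (S) and (D) hold. The eigenvalue $\theta_k(\rho)>k$ has infinite multiplicity, whereas $\|G_{[1,k]}\|=k$. So the equality in Theorem~\ref{T:ess} can fail without (C).

\section{Conclusion}

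Under (S), (D), and (C), the essential spectrum of the covariance operator of a window with at least two sites is the spectrum of a finite sum of conditional expectations. The integers found for independent sequences and Markov chains reflect the commutation of these projections. For sequences satisfying (S) and (P) with an atomless marginal, the spectra determine the memory. The least Markov order $r\ge1$ is the largest $k\ge2$ for which $B_k$ has spectrum in $(0,1)$. It equals $1$ if there is no such $k$, and there is no finite order if there are infinitely many.

Two questions are left open. On a finite alphabet, condition (b) of Theorem~\ref{T:order} characterizes the order and condition (d) does not; we have not decided whether (c) does. For random fields, Theorem~\ref{T:ess} reduces the classification of integer essential spectra to a problem about finitely many projections, but our proof of Theorem~\ref{T:rigid} relies on the linear ordering of the windows.

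\end{document}
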